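\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\ve}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rev}{rev}

\begin{document}
\title{The probability that a real random matrix polynomial\\ of large degree has no real eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n\times n$ matrix polynomials of degree $k$ whose coefficients have i.i.d.\ real entries with mean $0$ and variance $1$. For $n$ constant and $k\to\infty$ with $nk$ even, we prove that the probability of having no real eigenvalues is $k^{-b_n+o(1)}$, where
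\[
b_n=-\frac1\pi\int_{\R}\log\left(1-\frac{|\Gamma(n/2+\mathrm iy)|^2}{\Gamma(n/2)^2}\right)dy .
\]
No further moments are required. The same holds for monic matrix polynomials if $0$ lies in the support of the entries, and hence in the monic Gaussian case. Under the same assumptions we find the lower large deviations of the number of real eigenvalues. The value $b_1=3/4$ is known, but its proof relies on Gaussian comparison inequalities that do not apply to determinants. We replace them by an entropy argument.
\end{abstract}

\section{Introduction}

A real matrix polynomial of size $n$ and degree $k$ is an expression
\begin{equation}\label{eq:P}
P_k(x)=\sum_{j=0}^kC_jx^j,\qquad C_j\in\R^{n\times n}.
\end{equation}
If $\det P_k\not\equiv0$, its finite eigenvalues are the roots of $\det P_k$. We denote by $N_k$ the number of real ones, with multiplicity, and we set $N_k=\infty$ if $\det P_k\equiv0$.

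Barbarino and Noferini \cite{BN1} found the limit empirical spectral distribution of monic complex Gaussian matrix polynomials, and they proposed real coefficients and more general entries as subjects for further study. Limit distributions are now known for wider classes \cite{BN2,SZ}. For $n$ constant, however, a limit distribution says nothing about the real eigenvalues, because there are too few of them. Indeed, if all entries are standard real Gaussians, the formulae of Kac \cite{Kac} and of Edelman and Kostlan \cite{EK} give
\[
\E N_k\sim\mu_n\log k,\qquad \mu_n=\frac{2\,\Gamma((n+1)/2)}{\sqrt\pi\,\Gamma(n/2)}.
\]

How likely is it that there are far fewer real eigenvalues than this, or none? For $n=1$ this is a classical question. Dembo, Poonen, Shao and Zeitouni \cite{DPSZ} proved that $\Prob(N_k=0)=k^{-b+o(1)}$ for even $k$, with a universal $b$, when the coefficients are centred and have all moments. Ghosal and Mukherjee \cite{GM} reduced the assumption to finite variance. The value $b=3/4$ was found by Poplavskyi and Schehr \cite{PS}, who also derived a large deviation function for the number of real roots; see \cite{FTZ} for a rigorous computation of the exponent. At the other extreme, $k=1$ and $C_1=I$, a real Gaussian matrix of large even size $n$ has no real eigenvalues with probability $\exp(-(\zeta(3/2)+o(1))\sqrt{n/2\pi})$ \cite{KPTTZ}. For $n\ge2$ and $k\to\infty$, we are not aware of an earlier proof even that an exponent exists.

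In this paper we determine the exponent for every constant $n$. For $0\le z\le1$, let
\begin{equation}\label{eq:b}
b_n(z)=-\frac1\pi\int_\R\log\left(1-(1-z^2)\frac{|\Gamma(n/2+\mathrm iy)|^2}{\Gamma(n/2)^2}\right)dy,\qquad \theta_n(z)=\frac{b_n(z)}4 .
\end{equation}
For i.i.d.\ entries with mean $0$ and variance $1$, Theorem \ref{thm:main} states that
\[
\E z^{N_k}=k^{-b_n(z)+o(1)}\quad(0<z<1),\qquad \Prob(N_k=0)=k^{-b_n(0)+o(1)}\quad(nk\text{ even}).
\]
It also covers monic polynomials, provided that $0$ is in the support of the entries. The exponents connect the two extremes above: $b_1(0)=3/4$, and $b_n(0)\sim\zeta(3/2)\sqrt{n/2\pi}$ as $n\to\infty$.

Formula \eqref{eq:b} comes from Gaussian matrix power series, and this part of the argument builds on known ideas. Krishnapur \cite{Kri} related complex matrix power series to truncated unitary matrices, and Forrester \cite{For} treated real scalar series in the same way. Pfaffian formulae for products of signs appear in \cite{DHP,MS,TZ}, and their asymptotics are studied in \cite{DHP,FTZ}. Gebert and Poplavskyi \cite{GP} analysed rank one truncations of orthogonal matrices and proposed a multiple of $b_n(0)$ as the exponent for higher rank. The value of the exponent could be anticipated from their work.

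The main difficulty is to pass from Gaussian series to polynomials. For $n=1$, having no zeros essentially means being positive. This event is monotone, so Slepian's inequality allows one to join intervals and to absorb errors. For $n\ge2$, the determinant is not Gaussian and the event is not monotone. We show instead that a stationary perturbation of the Gaussian series with finite entropy keeps a quantifiable distance from double eigenvalues. This gives an open event, involving finitely many scales, which has nearly optimal probability and can be concatenated with itself. A second difficulty is that, under finite variance alone, very large entries can be more likely than the event under study. We show that each of them lowers the effective size $n$ by at most one, and that this gain never repays its cost.

Section \ref{sec:back} collects background material. Section \ref{sec:exact} computes the exponent for Gaussian series, and Section \ref{sec:robust} contains the entropy argument. The main theorem is proved in Section \ref{sec:main}, and Section \ref{sec:concl} lists some open problems. Technical lemmata are proved in Appendix \ref{sec:app}.

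\section{Mathematical background}\label{sec:back}

Throughout, $n$ is constant. The letters $K$ and $c$ denote positive constants that may change from line to line. We set $0^0=1$ and $\theta_0=0$.

\subsection{Linear algebra}

We write $\|\cdot\|$ for the Frobenius norm and $\smin$ for the least singular value. We use the following standard identities for skew-symmetric $A,B$:
\begin{gather}
\Pf\begin{bmatrix}A&F\\-F^T&B\end{bmatrix}=\Pf A\,\Pf(B+F^TA^{-1}F)=\Pf B\,\Pf(A+FB^{-1}F^T),\label{eq:pf1}\\
\Pf(x_ay_b)_{a<b}=x_1y_2x_3y_4\cdots,\qquad \Pf(\sgn(y_b-y_a))_{a<b}=\prod_{a<b}\sgn(y_b-y_a),\label{eq:pf2}\\
\Big(\sum_{|S|\text{ even}}\Pf A_S\,\Pf B_S\Big)^2=\det(I-AB).\label{eq:pf3}
\end{gather}
In \eqref{eq:pf1}, $A$ and $B$ are invertible. In \eqref{eq:pf3}, they have the same order and $A_S,B_S$ are principal submatrices.

\subsection{Matrix polynomials and matrix functions}

The reversal $\rev P_k(x)=x^kP_k(1/x)$ exchanges the eigenvalues inside and outside the unit disc. For a $C^1$ function $f$ with values in $\R^{n\times n}$, put $|f|(t)=\|f(t)\|+\|f'(t)\|$. Let $\Delta_f(t)$ be the distance, in the corresponding norm, from $(f(t),f'(t))$ to the cone
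\[
\mathcal Z=\{(A,B):\det A=0,\ \operatorname{tr}(\operatorname{adj}(A)B)=0\}.
\]
Thus $\Delta_f(t)\ge\smin(f(t))$, and $\Delta_f(t)=0$ exactly when $t$ is a multiple zero of $\det f$. The cone has codimension $2$: the second equation is nontrivial when $A$ has rank $n-1$, and the matrices of lower rank have codimension $4$.

\begin{lemma}\label{lem:stab}
Suppose that $|V|<\Delta_f$ on a compact interval and that $\|V\|<\smin(f)$ at its endpoints. Then $\det f$ and $\det(f+V)$ have the same number of zeros in the interval, all simple.
\end{lemma}
\begin{proof}
For $0\le u\le1$, the zeros of $\det(f+uV)$ are simple and avoid the endpoints. Their number is therefore locally constant in $u$.
\end{proof}

Any two invertible matrices $B,B'$ can be joined by a smooth path $U$, constant near its ends, such that $\Delta_U>0$ and $\det U$ has no zeros if $\det(BB')>0$ and one zero otherwise. Indeed, $GL_n(\R)$ has two components, and $\operatorname{diag}(t,1,\dots,1)$ passes from one to the other. We call $U$ a \emph{connecting path}.

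\subsection{Probability and random matrix theory}

On a Polish space, the relative entropy $H(\mu|\gamma)$ is convex in $\mu$ and has compact sublevel sets. If $\gamma$ is a product measure, it is superadditive over disjoint sets of coordinates. Moreover \cite{DZ},
\begin{equation}\label{eq:ent}
\int F\,d\mu\le H(\mu|\gamma)+\log\int e^F d\gamma .
\end{equation}

The next result is the eigenvalue density of Khoruzhenko, Sommers and \.Zyczkowski (see also \cite{FIK}), integrated by Sinclair's formula.

\begin{theorem}[\cite{KSZ,Sin}]\label{thm:KSZ}
Let $M$ be even, and let $T$ be an $M\times M$ principal block of a Haar distributed matrix in $O(M+n)$. There are an integrable weight $w$ on $(-1,1)$ and a skew-symmetric matrix $V$ such that, for every bounded measurable $\phi$,
\[
\E\prod_{\lambda\text{ real eigenvalue of }T}\phi(\lambda)=\frac{\Pf(U_\phi+V)}{\Pf(U_1+V)},
\]
where $(U_\phi)_{ij}=\iint x^iy^j\phi(x)\phi(y)\sgn(y-x)w(x)w(y)\,dx\,dy$ for $0\le i,j<M$.
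\end{theorem}

\subsection{Decomposition into scales}\label{sec:scales}

We always write $s=e^{-t}$. The four \emph{branches} of $P_k$ are the functions of $t\in\R$
\[
\sqrt{2s}\,e^{-s}P_k(\pm e^{-s}),\qquad \sqrt{2s}\,e^{-s}\rev P_k(\pm e^{-s}).
\]
Each has the form $\sqrt{2s}\int_0^\infty e^{-su}dW(u)$. For the first two, $W(u)=\sum_{1\le j\le u}(\pm1)^{j-1}C_{j-1}$. For $i\in\Z$ and $1\le u\le e$, define
\[
\omega_i(u)=e^{-i/2}\big(W(e^iu)-W(e^i)\big),\qquad f_i(t)=\sqrt{2s}\int_{(1,e]}e^{-su}d\omega_i(u).
\]
Then the branch equals $\sum_if_i(t-i)$. We call $f_i$ its $i$th \emph{cell}. Integration by parts gives, for $p=0,1,2$,
\begin{equation}\label{eq:cell}
\|f_i^{(p)}(t)\|\le K\|\omega_i\|_\infty\sqrt s\,(1+s)^2e^{-s}\le K\|\omega_i\|_\infty e^{-|t|/2}.
\end{equation}
We regard cells as elements of the separable Banach space $\cE$ of $C^1$ functions with $e^{|t|/3}|f|(t)\to0$ at infinity, normed by $\|f\|_\cE=\sup_te^{|t|/3}|f|(t)$.

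If $W$ is a matrix of independent Brownian motions, the cells are i.i.d., and we denote their law by $\gamma$. In this case
\begin{equation}\label{eq:X}
X(t)=\sum_{i\in\Z}f_i(t-i)
\end{equation}
has independent stationary Gaussian entries with covariance $\sech((t-t')/2)$. Comparing covariances, $X$ has the law of $\sqrt{1-x^2}\sum_{j\ge0}G_jx^j$ at $x=\tanh(t/2)$, where the $G_j$ are independent standard Gaussian matrices.

Consider now an infinite sequence of coefficients with i.i.d.\ entries of mean $0$ and variance $1$. The pairs of cells $(f_i^+,f_i^-)$ given by the two signs are independent for different $i$. Donsker's theorem, applied to even and odd indices separately, and \eqref{eq:cell} show that the norms $\|\omega_i^\pm\|_\infty$ are tight and that
\begin{equation}\label{eq:donsker}
(f_i^+,f_i^-)\to\gamma\otimes\gamma\quad\text{in law as }i\to\infty .
\end{equation}

\section{Sign changes of the determinant of a real Gaussian matrix power series}\label{sec:exact}

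Let $\tau(t)=\sgn\det X(t)$, and let $\rho$ be the probability density proportional to $\sech^n(t/2)$. By Euler's beta integral, its Fourier transform is $\hat\rho(y)=|\Gamma(n/2+\mathrm iy)|^2/\Gamma(n/2)^2$. The case $n=1$ of the next theorem is due to Matsumoto and Shirai \cite{MS}.

\begin{theorem}\label{thm:wick}
For $t_1<\dots<t_{2m}$,
\[
\E\prod_a\tau(t_a)=\Pf\big(\varsigma(t_b-t_a)\big)_{a<b},\qquad\text{where}\quad\varsigma(t)=2\int_t^\infty\rho .
\]
\end{theorem}

\begin{proof}
We prove a Pfaffian identity for truncations, pass to the limit, and then compute the two-point function.
\begin{enumerate}
\item Let $T$ be as in Theorem \ref{thm:KSZ} and $-1<x_1<\dots<x_{2m}<1$. Put
\[
\phi(x)=\prod_a\sgn(x-x_a),\qquad \Sigma_{ab}=\sgn(x_b-x_a),\qquad v(x)=(\sgn(x-x_a))_a .
\]
Identities \eqref{eq:pf1} and \eqref{eq:pf2}, applied to the points $x_1,\dots,x_{2m},x,y$, give
\[
\phi(x)\phi(y)\sgn(y-x)=\sgn(y-x)+v(x)^T\Sigma^{-1}v(y).
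\]
Hence $U_\phi=U_1+F^T\Sigma^{-1}F$, where $F_{aj}=\int\sgn(x-x_a)x^jw(x)\,dx$. By \eqref{eq:pf1} again,
\[
\E\prod_a\sgn\det(T-x_aI)=\Pf\big(\Sigma+F(U_1+V)^{-1}F^T\big).
\]
The $(a,b)$ entry on the right depends only on $x_a,x_b$. Taking $m=1$ identifies it as the two-point function.

\item Write the Haar matrix as $O=\left[\begin{smallmatrix}D&B\\B'&T\end{smallmatrix}\right]$. For $-1<x<1$, let $\Theta_0(x)=D+xB(I-xT)^{-1}B'$. Multiplying $\left[\begin{smallmatrix}D&-xB\\B'&I-xT\end{smallmatrix}\right]$ on the left by $O^T$ gives
\[
\det(I-xT)\det\Theta_0(x)=\det O\,\det(T-xI).
\]
Since $\det(I-xT)>0$, the identity of Step 1 holds for $\sgn\det\Theta_0$.

The relation $y=\Theta_0(x)u$ means that $O(u,xv)=(y,v)$ for some $v$, so $\Theta_0(x)$ is a contraction. Put $D_R=(I-D^TD)^{1/2}$ and $D_L=(I-DD^T)^{1/2}$. An orthogonal change of the last $M$ coordinates, depending only on the first $n$ columns, preserves $\Theta_0$ and brings $O$ to the form
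\[
\left(\begin{bmatrix}D&D_L\\D_R&-D^T\end{bmatrix}\oplus I\right)(I_n\oplus O'),
\]
where $O'$ is Haar distributed in $O(M)$ and independent of $D$. If $\Theta_1$ is the function associated with $O'$, eliminating $v$ yields
\[
\Theta_0=D+xD_L(I+x\Theta_1D^T)^{-1}\Theta_1D_R .
\]
Iterate this $2J$ times, with $J=\lceil\log^2M\rceil$. We obtain independent corners $D_j$ with $\E\|D_j\|^2=O(1/M)$. With probability tending to $1$, all of them have norm at most $M^{-1/3}$. For fixed $x$, the recursion then gives $\|\Theta_j(x)\|=O(M^{-1/3})$ for $j\le J$, and therefore
\[
\Theta_0(x)=\sum_{j<J}D_jx^j+O(1/M).
\]
Each $\sqrt MD_j$ converges to a standard Gaussian matrix. So $\sqrt M\Theta_0$ converges to $\sum G_jx^j$ in finite-dimensional distributions. The limit is almost surely invertible at each point, and the Pfaffian identity passes to $\tau$.

\item Let $A,B$ be independent standard Gaussian matrices, $Y=A\cos\varphi+B\sin\varphi$, and $g(\varphi)=\E\sgn\det(AY)$ for $0\le\varphi\le\pi/2$. Almost surely, the zeros of $\det Y$ are simple. At each of them, the jump of $\sgn\det Y$ is the sum, over the two unit null vectors $v$, of the signs of the Jacobian of $(\varphi,v)\mapsto Yv$.

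We condition on $A$ and apply the Kac--Rice formula with these signs as weights \cite[Ch.~6]{AW}. Given $Yv=0$, we have $Y'v=-Av/\sin\varphi$. The restriction of $Y$ to $v^\perp$ still has independent columns, and its mean is the restriction of $A\cos\varphi$. By multilinearity, the conditional mean of the Jacobian is $-\cos^{n-1}\varphi\,\det A/\sin\varphi$. Thus
\[
g'(\varphi)=-\frac{\cos^{n-1}\varphi}{(2\pi)^{n/2}\sin^{n+1}\varphi}\int_{S^{n-1}}\E\left[|\det A|\,e^{-\cot^2\varphi\,\|Av\|^2/2}\right]dv .
\]
Rescaling $Av$ shows that the expectation equals $\sin^{n+1}\varphi\;\E|\det A|$. Hence $g'$ is proportional to $\cos^{n-1}\varphi$. If $\cos\varphi=\sech(t/2)$, then $d\varphi/dt=\frac12\sech(t/2)$. So $\E\tau(0)\tau(t)$ has derivative proportional to $\rho(t)$. It goes from $1$ to $0$, and thus equals $\varsigma(t)$.\qedhere
\end{enumerate}
\end{proof}

For positive integers $1/h$ and $T$, let $N_h(T)$ be the number of $t\in h\Z\cap[0,T)$ with $\tau(t)\tau(t+h)<0$.

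\begin{theorem}\label{thm:grid}
For $0<z<1$, the limit $\theta_{n,h}(z)=-\lim_{T\to\infty}T^{-1}\log\E z^{N_h(T)}$ exists, and it tends to $\theta_n(z)$ as $h\to0$.
\end{theorem}

\begin{proof}
Let $m=T/h$ and $r=(1-z)/(1+z)$. Define skew-symmetric Toeplitz matrices, indexed by $0,\dots,m$, by $A_{ij}=r^{j-i}$ and $B_{ij}=\varsigma((j-i)h)$ for $i<j$. By \eqref{eq:pf2},
\[
(1+r)^mz^{N_h(T)}=\prod_{i=1}^m\big(1+r\,\tau(ih-h)\tau(ih)\big)=\sum_{|S|\text{ even}}\Pf A_S\prod_{i\in S}\tau(ih).
\]
Theorem \ref{thm:wick} and \eqref{eq:pf3} give $(\E z^{N_h(T)})^2=(1+r)^{-2m}\det(I-AB)$.

Let $q_h(\vartheta)=\sum_{j\in\Z}\frac12e^{\mathrm ij\vartheta}\int_{(j-1)h}^{(j+1)h}\rho$, which is a real characteristic function. Summation by parts gives
\[
2\sin\vartheta\sum_{j\ge1}\varsigma(jh)\sin j\vartheta=1+\cos\vartheta-2q_h(\vartheta).
\]
The symbol of $A$ is $2\mathrm ir\sin\vartheta/(1-2r\cos\vartheta+r^2)$. Hence $I-AB$ is the Toeplitz matrix $T_m(a_r)$ with symbol
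\[
a_r(\vartheta)=\frac{(1+r)^2-4rq_h(\vartheta)}{1-2r\cos\vartheta+r^2},
\]
plus the two terms that come from the missing summation indices $l<0$ and $l>m$. Since the entries of $A$ are geometric, each of these terms has rank at most one. Their norms are bounded uniformly in $m$, and locally uniformly in complex $|r|<1$.

The symbol is positive for $0\le r<1$. Therefore its real part is locally bounded below by positive constants in a connected complex neighbourhood of $[0,1)$. There, the ratios $\det(I-AB)/\det T_m(a_r)$ are analytic in $r$, locally uniformly bounded, and equal to $1$ at $r=0$. By Montel's theorem, every subsequence has a further subsequence along which they converge to a function with isolated zeros. Away from these zeros, Szeg\H o's first limit theorem \cite{GS} gives
\[
\frac1T\log\E z^{N_h(T)}\to\frac1{4\pi}\int_{-\pi/h}^{\pi/h}\log\big(1-(1-z^2)q_h(hy)\big)\,dy .
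\]
The left side is monotone in $z$ and the right side is continuous. So the convergence holds for all $z\in(0,1)$, and along the full sequence.

Finally, $q_h(hy)\to\hat\rho(y)$. Two summations by parts give $|q_h(hy)|\le K\|\rho''\|_{L^1}/y^2$ for $|y|\le\pi/h$, and dominated convergence concludes the proof.
\end{proof}

\begin{lemma}\label{lem:b}
We have $b_1(0)=3/4$, and $b_n(0)\sim\zeta(3/2)\sqrt{n/2\pi}$ as $n\to\infty$. Moreover, $b_n(z)\uparrow b_n(0)<\infty$ as $z\downarrow0$, and
\begin{equation}\label{eq:incr}
\theta_m(z)\ge\theta_n(z)-\tfrac3{16}(n-m)\qquad(0\le m\le n).
\end{equation}
\end{lemma}
\begin{proof}
For $n=1$ we have $\hat\rho(y)=\sech\pi y$, and $\int_\R\log(1-\sech u)\,du=-3\pi^2/4$. In general, $\hat\rho(y)=\prod_{l\ge0}(1+4y^2/(n+2l)^2)^{-1}$. Thus $\hat\rho(ny)$ decreases with $n$. So does $\theta_n(z)/n$, which is then at most $3/16$. This gives \eqref{eq:incr}. The limit in $z$ follows by monotone convergence. Finally, $\hat\rho(\sqrt ny)\to e^{-2y^2}$ and $\hat\rho(\sqrt ny)\le(1+2y^2)^{-1}$, so dominated convergence gives the asymptotics.
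\end{proof}

\section{An open event with few eigenvalues and nearly optimal probability}\label{sec:robust}

Theorem \ref{thm:grid} only concerns signs on a grid. It does not exclude zeros between grid points, nor near-zeros that a small error would turn into zeros. We remove both problems by passing to a stationary limit. Let
\[
D_i=-\log\min\Big\{1,\ \smin(X(i)),\ \min_{[i,i+1]}\Delta_X\Big\}.
\]
By Lemma \ref{lem:D}, the Gaussian process satisfies $\E\exp(c\sum_{0\le i<T}D_i)\le K^T$.

\begin{proposition}\label{prop:Q}
Let $0\le z<1$. There are a shift-invariant law $Q$ on $\cE^\Z$ and numbers $\bar H,\bar\nu\ge0$ such that, with $X$ defined by \eqref{eq:X}:
\begin{enumerate}
\item $\bar H+\bar\nu\log(1/z)\le\theta_n(z)$, which for $z=0$ means $\bar\nu=0$ and $\bar H\le\theta_n(0)$;
\item the law of any $L$ consecutive cells has entropy at most $L\bar H$ relative to $\gamma^{\otimes L}$;
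\item $\|f_0\|_\cE$ and $D_0$ are $Q$-integrable;
\item for every integer $L\ge1$, the mean number of zeros of $\det X$ in $(0,L)$ is at most $L\bar\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem \ref{thm:grid} and Lemma \ref{lem:b}, there is a sequence of triples $(z',h,T)$, with $0<z'\to z$, $h\to0$ and $hT\to\infty$, along which $-T^{-1}\log\E z'^{N_h(T)}\to\theta_n(z)$. Let $Q_T$ have density proportional to $z'^{N_h(T)}$ with respect to $\gamma^{\otimes\Z}$, and let $H_T$ be its relative entropy. Then
\[
H_T+\log(1/z')\,\E_{Q_T}N_h(T)=-\log\E z'^{N_h(T)}.
\]
Along a subsequence, $H_T/T\to\bar H$ and $\E_{Q_T}N_h(T)/T\to\bar\nu$, and item 1 holds.

Let $\bar Q_T$ be the average of the shifts of $Q_T$ by $0,\dots,T-1$. The corresponding translates of a window of $L$ cells split into $L$ families of disjoint windows. By convexity and superadditivity, every such window has entropy at most $LH_T/T$ under $\bar Q_T$. Hence the $\bar Q_T$ are tight, and any limit point $Q$ is shift-invariant and satisfies item 2.

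By \eqref{eq:ent}, $\E_{\bar Q_T}\|f_i\|_\cE$ is bounded uniformly in $i$ and $T$. The tails of \eqref{eq:X} are therefore uniformly small in mean, and $X$ converges in law in $C^1$ on compact intervals. By \eqref{eq:ent} and Lemma \ref{lem:D},
\[
c\,\E_{\bar Q_T}D_0\le H_T/T+\log K .
\]
Fatou's lemma gives item 3. In particular, $Q$-almost surely all zeros of $\det X$ are simple. A simple zero in $(0,L)$ produces a sign change of every nearby function on every fine enough grid that avoids the zeros of that function. Since
\[
\E_{\bar Q_T}N_h(L)\le \frac LT\,\E_{Q_T}N_h(T)+\frac{L^2}{hT},
\]
Skorokhod's representation and Fatou's lemma give item 4.
\end{proof}

Below, $\chi:\R\to[0,1]$ is smooth, equal to $1$ on $[0,\ell]$ and supported in $[-1,\ell+1]$. The shapes of its two ends do not depend on $\ell$.

\begin{theorem}\label{thm:block}
Let $0\le z<1$, $\delta,\eta\in(0,1)$ and $A\in GL_n(\R)$. There are integers $g\ge2$ and $\ell>\max(4g,1/\delta)$, an open set $\cA\subset\cE^\ell$ and a locally constant $\nu:\cA\to\{0,1,\dots\}$ such that
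\begin{equation}\label{eq:block}
\int_\cA z^\nu\,d\gamma^{\otimes\ell}\ge e^{-(\theta_n(z)+\delta)\ell}.
\end{equation}
Moreover, for $(f_0,\dots,f_{\ell-1})\in\cA$, the function $Z=\sum_if_i(\cdot-i)$ satisfies:
\begin{enumerate}
\item[(i)] $|Z-\chi A|(t)\le\eta e^{-\dist(t,[0,\ell])/3}$ for $t\notin(g,\ell-g)$;
\item[(ii)] if $|V|(t)\le\eta^{-1}e^{-\min(t,\ell-t)/3}$ on $[g,\ell-g]$, then $\det(Z+V)$ has exactly $\nu$ zeros there, all simple.
\end{enumerate}
\end{theorem}

\begin{proof}
We cut a piece of length $L$ out of a sample of $Q$ and join both of its ends to $A$. No constant below depends on $L$, which is chosen last.
\begin{enumerate}
\item \emph{Cutting.} Fix a small $\delta'>0$. By item 3 and the Borel--Cantelli lemma, $\|f_i\|_\cE$ and $D_i$ are $o(|i|)$, $Q$-almost surely. By stationarity there is $K_0$ such that, for every $L$, the event
\[
\mathcal B=\big\{\|f_i\|_\cE\le K_0(1+d(i))\text{ and }D_i\le K_0+d(i)/3\text{ for all }i\big\},\qquad d(t)=\dist(t,\{0,L\}),
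\]
has $Q(\mathcal B)\ge1-\delta'$. Put $2\ve=e^{-K_0-1}$ and $Y=\sum_{i=-R}^{L+R}f_i(\cdot-i)$. For a large constant $R$, on $\mathcal B$ we have $\Delta_X\ge2\ve e^{-d/3}$ and $|X-Y|<\ve e^{-d/3}$ on $[0,L]$. The cells of $Y$ then belong to the open set $\mathcal G$ defined by
\[
\|f_i\|_\cE<2K_0(1+d(i)),\qquad\Delta_Y>\ve e^{-d/3}\text{ on }[0,L],\qquad\smin(Y(0)),\ \smin(Y(L))>\ve .
\]
By Lemma \ref{lem:stab}, the number $\nu_0$ of zeros of $\det Y$ in $[0,L]$ is locally constant on $\mathcal G$, and on $\mathcal B$ it equals that of $\det X$.

Let $Q'$ be the law of the cells of $Y$ under $Q(\,\cdot\,|\mathcal B)$. It is at most $(1-\delta')^{-1}$ times their law under $Q$. So its entropy is at most $L\bar H/(1-\delta')+O(1)$, and $\E_{Q'}\nu_0\le L\bar\nu/(1-\delta')$. By \eqref{eq:ent},
\begin{equation}\label{eq:G}
\int_{\mathcal G}z^{\nu_0}d\gamma^{\otimes(L+2R+1)}\ge c\,e^{-L\theta_n(z)/(1-\delta')}.
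\end{equation}
This includes the case $z=0$, in which $\nu_0=0$ almost surely under $Q'$.

\item \emph{Fixing the ends.} On $\mathcal G$ we have $|Y|\le K_1e^{-d/3}$ outside $(0,L)$, for some $K_1\ge1$. Cover the compact set $\{B:\|B\|\le K_1,\ \smin(B)\ge\ve\}$ by finitely many open balls of radius $\ve/8$ centred in it. Losing a constant factor in \eqref{eq:G}, we restrict $\mathcal G$ so that $Y(0)$ and $Y(L)$ lie in two given balls, with centres $B^-$ and $B^+$. Left multiplication by a reflection preserves $\gamma$, so we may assume $\det(AB^-)>0$. If $z=0$, then also $\det(AB^+)>0$, because $\nu_0$ vanishes somewhere on the restricted set.

\item \emph{Joining the ends to $A$.} Let $u_0=\ve/(8K_1)$ and let $\Lambda$ be large. We define a smooth function $\Phi$ that vanishes on $[0,L]$. To the right, $\Phi(L+u)$ is:
\begin{itemize}
\item a multiple of $B^+$ that increases from $0$ to $\Lambda B^+$, for $0\le u\le u_0$;
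\item $\Lambda$ times a connecting path from $B^+$ to $A$, for $u_0\le u\le2$;
\item $a(u)A$ for $u\ge2$, where $a$ decreases from $\Lambda$, is eventually equal to $1$, and satisfies $a(u)\smin(A)\ge2K_1e^{-u/3}$.
\end{itemize}
To the left we proceed in the same way with $B^-$.

On the first piece $\|Y-B^+\|\le\ve/4$, so $\smin(Y+\Phi)\ge3\ve/4$. On the second, Lemma \ref{lem:stab} applies with $f=\Phi$ and $V=Y$. On the third, $\smin(Y+\Phi)\ge\smin(A)/2$. Thus $\Delta_{Y+\Phi}\ge c$ outside $(0,L)$. The total number $\nu$ of zeros of $\det(Y+\Phi)$ is $\nu_0$ if $\det(AB^+)>0$, and $\nu_0+1$ otherwise. Hence \eqref{eq:G} holds with $\nu$ in place of $\nu_0$, for a smaller $c$.

\item \emph{Realizing $\Phi$.} Let $g$ be a large constant, put $\ell=L+4g$, and translate $Y$ and $\Phi$ by $2g$. At most $4g$ of the cells $0,\dots,\ell-1$ are not used by $Y$, and they include the first and the last. We require these two to lie in small open balls around the appropriate translates of the left and right parts of $\chi\Phi$. We require the other unused cells to lie in a small open ball around $0$. This defines $\cA$.

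The balls do not depend on $L$, and they have positive measure by Lemma \ref{lem:approx}. If they are small enough, then
\[
Z=Y+\chi\Phi+V_0,\qquad|V_0|(t)\le\tfrac\eta2e^{-\dist(t,\{0,\ell\})/3}.
\]
Property (i) holds once $\Phi=A$ outside $(g,\ell-g)$ and $K_1e^{-g/3}\le\eta/2$. On $[g,\ell-g]$ we have $\Delta_{Y+\Phi}(t)\ge ce^{g/3}e^{-\min(t,\ell-t)/3}$, and $\smin(Y+\Phi)\ge c$ at the endpoints, with $c$ independent of $g$. So (ii) follows from Lemma \ref{lem:stab} once $ce^{g/3}>\eta^{-1}+1$. Taking $\delta'$ small at the start and $L$ large at the end gives \eqref{eq:block}.\qedhere
\end{enumerate}
\end{proof}

\section{Real eigenvalues of $n\times n$ real random matrix polynomials of degree $k$, in the limit $k\to\infty$}\label{sec:main}

For $0\le t\le\log k$, the four branches of $P_k$ resemble four independent copies of $X$. This suggests the exponent $4\theta_n=b_n$, which we now establish.

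\begin{theorem}\label{thm:main}
Let $n\ge1$ be constant, and let $\xi$ be a real random variable with mean $0$ and variance $1$. Let $P_k$ be as in \eqref{eq:P}, and assume one of the following:
\begin{enumerate}
\item[(I)] the entries of $C_0,\dots,C_k$ are independent copies of $\xi$;
\item[(M)] $C_k=I$, the entries of $C_0,\dots,C_{k-1}$ are independent copies of $\xi$, and $0$ belongs to the support of $\xi$.
\end{enumerate}
Then $\E z^{N_k}=k^{-b_n(z)+o(1)}$ as $k\to\infty$, for every $0<z<1$. Moreover, as $k\to\infty$ with $nk$ even,
\[
\Prob(N_k=0)=k^{-b_n(0)+o(1)}.
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
By Lemma \ref{lem:b} and $\Prob(N_k=0)\le\E z^{N_k}$, we may assume $z>0$. Fix $\delta\in(0,1)$ and put $T=(1-\delta)\log k$.
\begin{enumerate}
\item \emph{Reduction to series.} Extend $(C_j)_{j<k/2}$ and $(C_{k-j})_{j<k/2}$ to two independent infinite sequences, using new copies of $\xi$. On $[0,T]$, the uniform distance between the branches of the two series and those of $P_k$ has mean at most $Kk\exp(-k^\delta/2)$. It is thus below any given constant, outside an event $\mathcal F$ whose probability decays faster than every power of $k$. We now consider one of the two series, indexing its coefficients by $j\ge1$ as in Section \ref{sec:scales}.

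\item \emph{Truncation.} Call an entry $y$ of the $j$th coefficient \emph{large} if $y^2>j$, and define its \emph{length} as $L_y=\log(y^2/j)$. The identity matrix in case (M) has no large entries. Replace each large entry by an independent copy of $\xi$ conditioned on $\xi^2\le j$. The resulting branches $Y^\pm$ are independent of the positions and values of the large entries.

Since $\sum_j\Prob(\xi^2>j)\le1$, the new cells still satisfy \eqref{eq:donsker}. The increments of each new $\omega_i$ are independent, are bounded entrywise by $\sqrt e$, and have bounded total variance. The sum of the moduli of their means is also bounded, because $|\E[\xi;\xi^2\le j]|\le j^{-1/2}$. By Doob's inequality and \eqref{eq:cell}, $\sup_i\E\exp(\lambda\|f_i^\pm\|_\cE)<\infty$ for every $\lambda$. Lemma \ref{lem:upper} therefore applies and provides $h,\eta,\ell$. We use its \emph{blocks} of length $\ell$ and its families $\cD_m$ of determinants of order $m$. We fix $\eta'\in(0,1)$ small compared with $\eta$.

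\item \emph{The effect of the large entries.} We condition on the large entries. Each of them contributes to a branch a rank one matrix of norm
\[
\sqrt2\exp\big((L_y-u)/2-e^{-u}\big),\qquad u=t-\log j .
\]
This decays exponentially with the distance of $u$ from $[-\log(1+L_y),L_y]$. The value that replaced $y$ contributes at most the same expression with $L_y=0$.

Say that $y$ \emph{covers} the blocks contained in $[\log j,\log j+L_y]$. Let $r_I$ be the number of entries that cover the block $I$, so that $\ell\sum_Ir_I\le\sum_yL_y$. Discard $I$ if the norms of the contributions of the entries not covering it, and of all replacement values, add up to more than $\eta'/2$ somewhere on $I$. By the decay just noted, at most $K\sum_y(1+\log(1+L_y))$ blocks are discarded. Off $\mathcal F$, on every other block the branches of the polynomial are
\[
Y^\pm+S^\pm+V^\pm,\qquad\|V^\pm\|\le\eta',
\]
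where $S^\pm$ is the contribution of the covering entries.

The blocks with $1\le r_I\le n$ form runs of consecutive blocks with the same covering entries, and there are at most two runs per large entry. Apply Lemma \ref{lem:few} to each run and sign, and discard the boundedly many blocks that meet its exceptional set. For each remaining block with $1\le r_I\le n$ and each sign, the lemma gives $p_I^\pm\in\cD_{m(I,\pm)}$, with $m(I,\pm)\ge n-r_I$. A positive multiple of $\det(Y^\pm+S^\pm+V^\pm)$ then differs from $p_I^\pm(Y^\pm)$ by at most
\[
K\eta'(1+\|Y^\pm\|)^n\le\eta(1+\|Y^\pm\|)^n,
\]
where this $K$ depends only on $n$. If $r_I=0$, the same holds with $p_I^\pm=\det$. For discarded blocks, and for those with $r_I>n$, we take $p_I^\pm=1$ and $m(I,\pm)=0$. Off $\mathcal F$, each sign change counted by the variable $\mathcal N$ of Lemma \ref{lem:upper} now yields its own real eigenvalue of $P_k$.

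\item \emph{The cost of the large entries.} By \eqref{eq:incr},
\begin{align*}
\ell\sum_{I,\pm}\theta_{m(I,\pm)}(z)&\ge2\theta_n(z)(T-\ell)-\frac38\sum_yL_y-K\sum_y\big(1+\log(1+L_y)\big)\\
&\ge2\theta_n(z)(T-\ell)-\sum_y(L_y/2+K').
\end{align*}
By independence,
\[
\E\prod_ye^{L_y/2+K'}\le\exp\Big(n^2e^{K'}\,\E\Big[|\xi|\sum_{j<\xi^2}j^{-1/2}\Big]\Big)\le\exp(2n^2e^{K'}).
\]
Lemma \ref{lem:upper} thus gives $\E z^{\mathcal N}\le Ke^{-(2\theta_n(z)-\delta)T}$. The two series are independent, so
\[
\E z^{N_k}\le K^2e^{-(4\theta_n(z)-2\delta)T}+\Prob(\mathcal F).
\]
It remains to let $k\to\infty$ and then $\delta\to0$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $0\le z<1$, with $nk$ even if $z=0$, and fix $\delta\in(0,1)$. Let $A$ be the matrix of Lemma \ref{lem:start}, and let $\eta$ be small in terms of $A$ and the constants of that lemma. Take $g,\ell,\cA,\nu$ from Theorem \ref{thm:block}.

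Let $i_0\in\mathbb N$ and $\kappa_0\ge10$ be large constants. Put $i_1=i_0+m\ell$, where $m$ is the largest integer such that $\kappa:=ke^{-i_1}\ge\kappa_0$. Then $m\ell=\log k+O(1)$. It suffices to argue along subsequences on which $\kappa\to\kappa_*$ and the parity of $k$ is constant. We write $v=ks$, so that $e^{-(i_1-t)}=\kappa/v$. We impose conditions on three disjoint sets of coefficients, and then count the eigenvalues.
\begin{enumerate}
\item \emph{The ends.} We require the first $\lfloor e^{i_0}\rfloor$ coefficients of $P_k$, and those of $\rev P_k$, to satisfy Lemma \ref{lem:start}. This has a positive probability that does not depend on $k$. By summation by parts, their contribution $S$ to their own branches satisfies $|S|(t)\le Ke^{-(t-i_0)/2}$, with $K$ independent of $\eta$ and $i_0$.

\item \emph{The periods.} In each branch, split the cells $i_0,\dots,i_1-1$ into $m$ consecutive groups of $\ell$. We require each group to lie in $\cA$, and each of its paths to satisfy $\|\omega_i\|_\infty\le K_2$. The two groups that share the same coefficients have weight $z^{\nu^++\nu^-}$ if these conditions hold, and $0$ otherwise. The function $z^\nu\mathbf 1_\cA$ is lower semicontinuous. So by \eqref{eq:donsker} and \eqref{eq:block}, for $K_2$ and $i_0$ large, each of these $2m$ independent weights has mean at least $\frac12e^{-2(\theta_n(z)+\delta)\ell}$.

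The partial sums of $(\pm1)^jC_j$ over the $\lfloor e^{i_1}\rfloor$ outermost coefficients at either end are now $O(e^{i_1/2})$, uniformly in $\kappa_0$. By summation by parts, the coefficients at the opposite end contribute to a branch a function $V$ with $|V|(t)\le Kv^{3/2}e^{-v/2}$ for $t\le i_1$. For $\kappa_0$ large, this is at most $\eta e^{-(i_1-t)/3}$. Moreover, on $|v|\le2\kappa_*$, both ends together contribute to $k^{-1/2}P_k(\pm e^{-v/k})$ a function of $v$ with $|\cdot|\le K_3$, where $K_3$ does not depend on $k$.

\item \emph{The middle.} Let $M^\pm(v)$ be the contribution of the remaining coefficients to $k^{-1/2}P_k(\pm e^{-v/k})$. Choose smooth functions $\Psi^\pm$, supported in $|v|\le\frac52\kappa_*$, as follows. On $[-2\kappa_*,2\kappa_*]$, $\Psi^\pm$ is a multiple of a connecting path from $(\pm1)^kA$ to $A$. The multiple is so large that $\Delta_{\Psi^\pm}>K_3+1$ there, and $\smin(\Psi^\pm)>K_3+1$ at the endpoints. Outside this interval, $\Psi^\pm$ is a nonnegative multiple of its value at the nearest endpoint.

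Put $a=1/(2\kappa_*)$. By Lemma \ref{lem:approx}, $\Psi^\pm$ is approximated by the Laplace transform of a smooth $\psi^\pm$ supported in $(1/3,2/3)$. We require the partial sums of $k^{-1/2}(\pm1)^jC_j$ over the middle indices, as functions of $j/k\in[a,1-a]$, to be uniformly close to the primitives of $\psi^\pm$. By Donsker's theorem, the probability of this is bounded below as $k\to\infty$. For any prescribed $\eta''>0$, summation by parts shows that we can achieve
\[
|M^\pm-\Psi^\pm|(v)\le\eta''\big(e^{-av}+e^{-(1-a)v}\big),\qquad v\in\R .
\]
For $\eta''$ small, this error is below $1$ on $|v|\le2\kappa_*$, and it contributes at most $\eta e^{-(i_1-t)/3}$ to $|\cdot|(t)$ in each branch for $t\le i_1$. For the reversal, note that the middle part is $(\pm1)^ke^{-v}M^\pm(-v)$.

\item \emph{Counting.} By Lemma \ref{lem:stab}, the points $\pm e^{-v/k}$ with $|v|\le2\kappa_*$ include no eigenvalue if $nk$ is even, and one if $nk$ is odd. Also, $C_0$ is invertible. It remains to inspect each branch for $v\ge2\kappa_*$, where $t\le i_1$. The function $\Psi^\pm$ contributes there only for $t\ge i_1-1$, and its contribution is a nonnegative multiple of $A$. Let $s_*$ be as in Lemma \ref{lem:start}.
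\begin{itemize}
\item Consider the part $[g,\ell-g]$ of a period, in its own coordinate. By property (i) and Steps 1--3, all contributions from outside the period add up to at most $(K+O(\eta))e^{-\min(t,\ell-t)/3}$. Since $\eta$ is small, property (ii) applies and there are exactly $\nu$ zeros.
\item At all other points with $s\le s_*$, the branch equals $a(t)(A+O(\eta))$, with $a(t)\ge c$. The lower bound comes from $\chi$ when $t\ge i_0$, and from Lemma \ref{lem:start} when $t\le i_0$. The constants do not depend on $\eta$, so the branch is invertible.
\item For $s\ge s_*$, the coefficients of Step 1 give $a(t)(A+O(\eta))$, with $a(t)\ge c\sqrt se^{-s}$. By \eqref{eq:cell} and summation by parts, all the others contribute at most
\[
KK_2\sum_{i\ge i_0}\sqrt{se^i}\exp(-se^i/2)+O\big(\sqrt{ks}\,e^{-cks}\big).
\]
This is at most $\eta a(t)$ if $i_0$, and then $k$, are large. Again the branch is invertible.
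\end{itemize}
\end{enumerate}
Consequently $\E z^{N_k}\ge c\big(\frac12e^{-2(\theta_n(z)+\delta)\ell}\big)^{2m}$. Since $\ell>1/\delta$, this is at least $ck^{-b_n(z)-6\delta}$, and $\delta$ is arbitrary.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, for $0<a\le\mu_n$,
\[
\Prob(N_k\le a\log k)=k^{-I_n(a)+o(1)},\qquad I_n(a)=\sup_{0<z\le1}\big(b_n(z)+a\log z\big).
\]
\end{corollary}
\begin{proof}
The upper bound is Markov's inequality for $z^{N_k}$. For the lower bound, note that
\[
-zb_n'(z)=\frac2\pi\int_\R\frac{z^2\hat\rho(y)}{1-(1-z^2)\hat\rho(y)}\,dy
\]
is continuous, tends to $0$ as $z\to0$, and equals $4\rho(0)=\mu_n$ at $z=1$. Given $0<a'<a$, choose $z\in(0,1)$ where it equals $a'$. Tilt the law by $z^{N_k}$. By Theorem \ref{thm:main} at nearby values of $z$ and Markov's inequality, $N_k/\log k\to a'$ in probability under the tilted law. Undoing the tilt gives $\Prob(N_k\le a\log k)\ge k^{-I_n(a')+o(1)}$. Finally, $I_n$ is finite and convex on $(0,\infty)$, hence continuous, and we let $a'\to a$.
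\end{proof}

\section{Conclusions}\label{sec:concl}

For constant size and large degree, we have found the exponent of the probability that a real random matrix polynomial has few or no real eigenvalues. It is the same for all centred i.i.d.\ entries with unit variance. It is also the same for monic polynomials, that is, for block companion matrices, when $0$ is in the support of the entries. This last assumption is used only in Lemma \ref{lem:start}.

Several questions remain open. Our $o(1)$ terms are not quantitative and not uniform in $n$, so we do not treat sizes that grow with $k$. We have not studied upper deviations of $N_k$. It would also be interesting to find the exponents for structured coefficients, such as symmetric ones, for which we know no analogue of Theorem \ref{thm:wick}.

\appendix
\section{Appendix: Technical results}\label{sec:app}

\subsection{Estimates on the Gaussian process}

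\begin{lemma}\label{lem:dec}
There is an integer $R_0$ such that, for points $t_l$ at mutual distance at least $R_0$ and measurable $\phi_l\ge0$,
\[
\E\prod_l\phi_l(X(t_l),X'(t_l))\le\prod_l4^{n^2}\,\E\phi_l\big(\sqrt2X(0),\sqrt2X'(0)\big).
\]
\end{lemma}
\begin{proof}
Each $(X(t),2X'(t))$ is a standard Gaussian vector, and correlations decay exponentially. For $R_0$ large, the joint covariance matrix lies between $I/2$ and $2I$. In dimension $d$, the joint density is then at most $2^d$ times that of $\mathcal N(0,2I)$.
\end{proof}

\begin{lemma}\label{lem:D}
There are $c,K>0$ such that $\E\exp(c\sum_{0\le i<T}D_i)\le K^T$ for all integers $T\ge1$.
\end{lemma}
\begin{proof}
For $\ve\le1$, the $\ve$-neighbourhood of a real algebraic set of codimension $q$ meets each unit ball in volume $O(\ve^q)$ \cite{Won}. So it has Gaussian measure $O(\ve^q)$. It follows that $\Delta_X(0)^{-3/2}$ and $\smin(X(0))^{-1/2}$ are integrable.

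Let $J_i=\int_i^{i+1}\Delta_X^{-3/2}$ and $M_i=1+\max_{[i,i+1]}(\|X'\|+\|X''\|)$. If $d=\min_{[i,i+1]}\Delta_X\in(0,1]$, then $\Delta_X\le2d$ on a subinterval of length $d/M_i$, and so $d^{-1/2}\le3M_iJ_i$. If $d=0$, then $J_i=\infty$. In all cases,
\[
e^{D_i/2}\le3M_i\,(1+J_i)\,\big(1+\smin(X(i))^{-1/2}\big).
\]
By \eqref{eq:cell}, $\log M_i\le K\sum_le^{-|i-l|/2}\|\omega_l\|_\infty$. Independence then gives $\E\prod_iM_i\le K^T$. By Fubini's theorem and Lemma \ref{lem:dec}, the product of either of the other two factors over a residue class modulo $R_0+1$ also has mean at most $K^T$. H\"older's inequality concludes the proof, with $c=1/(4R_0+6)$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $\alpha<a<b<\beta$, $\Psi\in C_c^\infty(\R)$ and $\ve>0$. There is $\psi\in C_c^\infty(a,b)$ whose Laplace transform $\mathcal L\psi(v)=\int e^{-uv}\psi(u)\,du$ satisfies
\[
|\mathcal L\psi-\Psi|(v)\le\ve(e^{-\alpha v}+e^{-\beta v}),\qquad v\in\R .
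\]
In particular, the support of $\gamma$ contains all smooth matrix functions with compact support.
\end{lemma}
\begin{proof}
Consider the space of $C^1$ functions $f$ with $|f|(v)=o(e^{-\alpha v}+e^{-\beta v})$ at infinity, with the weighted supremum norm. A continuous functional has the form $\int f\,d\mu_0+\int f'd\mu_1$, where the measures integrate the weight. If it annihilates every $\mathcal L\psi$, then $\int e^{-uv}d\mu_0-u\int e^{-uv}d\mu_1$ vanishes on $(a,b)$, and by analyticity on $\alpha<\operatorname{Re}u<\beta$. Fourier uniqueness on a vertical line gives $\mu_0-\mu_1'=0$ as a distribution. So the functional annihilates $\Psi$, and the Hahn--Banach theorem gives the first claim.

Given a smooth $\Phi$ with compact support, apply this entrywise to $\Psi(s)=\Phi(-\log s)/\sqrt{2s}$, extended by zero, with $(\alpha,a,b,\beta)=(1/2,1,2,3)$. The cell of the path $\omega(u)=\int_1^u\psi$ is within $K\ve$ of $\Phi$ in $\cE$. Every uniform neighbourhood of this path has positive Wiener measure, and \eqref{eq:cell} applies.
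\end{proof}

\subsection{Results used for the upper bound in Section \ref{sec:main}}

For $0\le m\le n$, let $\cD_m$ be the compact family of polynomials $Y\mapsto\pm\det(U^TYV)$, where $U,V\in\R^{n\times m}$ have orthonormal columns. In particular, $\cD_0=\{\pm1\}$. A \emph{block} is an interval $[b\ell,(b+1)\ell]\subset[0,T]$ with $b\in\Z$.

\begin{lemma}\label{lem:upper}
Let $(f_i^+,f_i^-)$, $i\ge-1$, be independent pairs that satisfy \eqref{eq:donsker} and $\sup_i\E e^{\lambda\|f_i^\pm\|_\cE}<\infty$ for all $\lambda$. Put $Y^\pm=\sum_if_i^\pm(\cdot-i)$. For $z,\delta\in(0,1)$ there are $h,\eta,\ell$ with the following property.

Assign a polynomial $p_I^\pm\in\cD_{m(I,\pm)}$ to each block and sign. Let $\mathcal N$ count, over all blocks and signs, the intervals $[t,t+h]\subset I$, $t\in h\Z$, at whose endpoints $p_I^\pm(Y^\pm)$ has opposite signs and modulus greater than $\eta(1+\|Y^\pm\|)^n$. Then, for all large $T$ and all assignments,
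\[
\E z^{\mathcal N}\le\exp\Big(\delta T-\ell\sum_{I,\pm}\theta_{m(I,\pm)}(z)\Big).
\]
\end{lemma}

\begin{proof}It suffices to obtain $O(\delta)$ in place of $\delta$, with a constant depending only on $n$. If $F\ge0$ and $F'\ge F-\mathcal R$, H\"older's inequality gives
\begin{equation}\label{eq:hol}
\E z^{F'}\le(\E z^F)^{1-\delta}\,(\E z^{-\mathcal R/\delta})^\delta .
\end{equation}
By Theorem \ref{thm:grid}, we can fix $h$ such that $\theta_{m,h}(z)\ge\theta_m(z)-\delta$ for $1\le m\le n$.

The functions $\tilde p(Y)=p(Y)/(1+\|Y\|)^n$ are uniformly Lipschitz. Choose a Lipschitz $\phi:\R^2\to[0,1]$ that vanishes unless its arguments have opposite signs and moduli above $\eta$, and that equals $1$ if they have opposite signs and moduli above $2\eta$. Define
\[
F_{I,p}(f)=\sum_{t\in h\Z,\ [t,t+h]\subset I}\phi\big(\tilde p(f(t)),\tilde p(f(t+h))\big).
\]
Then $\mathcal N\ge\sum_{I,\pm}F_{I,p_I^\pm}(Y^\pm)$.

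Let $p\in\cD_m$ with $m\ge1$. The process $U^TXV$ is the $m\times m$ version of $X$. The number of grid sign changes of $p(X)$ exceeds $F_{I,p}(X)$ by at most $\mathcal R$, defined as twice the number of grid points where $|\tilde p(X)|\le2\eta$. By orthogonal invariance, $q(\eta):=\max_p\Prob(|\tilde p(\sqrt2X(0))|\le2\eta)$ tends to $0$ with $\eta$. Split the grid into $R_0/h$ classes of spacing $R_0$ and apply H\"older's inequality. In each class, expand the exponential as a sum of products of indicators and use Lemma \ref{lem:dec}. This gives $\E z^{-\mathcal R/\delta}\le(1+Kq(\eta))^{\ell+1}\le e^\ell$, for a small $\eta$ that does not depend on $\ell$. By \eqref{eq:hol}, for large $\ell$,
\begin{equation}\label{eq:one}
\E z^{F_{I,p}(X)}\le e^{-(\theta_m(z)-O(\delta))\ell}.
\end{equation}
This is trivial for $m=0$.

Let the subscript $I$ indicate that only the cells $b\ell\le i<(b+1)\ell$ are kept. The Lipschitz property gives
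\[
|F_{I,p}(X)-F_{I,p}(X_I)|\le K\sum_{i\text{ not kept}}\|f_i\|_\cE\,e^{-\dist(i,I)/3}.
\]
The weights have a sum bounded independently of $\ell$, and $\E e^{\lambda w\|f_i\|_\cE}\le(\E e^{\lambda\|f_i\|_\cE})^w$ for $0\le w\le1$. So every exponential moment of the right side is bounded independently of $\ell$. By \eqref{eq:hol}, the bound \eqref{eq:one} also holds for $X_I$.

By \eqref{eq:donsker} and the compactness of the $\cD_m$, for all but boundedly many blocks,
\[
\E z^{F_{I,p_I^+}(Y_I^+)+F_{I,p_I^-}(Y_I^-)}\le2e^{-(\theta_{m(I,+)}(z)+\theta_{m(I,-)}(z)-O(\delta))\ell}.
\]
These variables are independent for different blocks. We finally replace each $Y_I^\pm$ by $Y^\pm$. As above, the total error $\mathcal R$ is a combination of cell norms with bounded weights of sum $O(T/\ell)$, so $\E z^{-\mathcal R/\delta}\le e^{KT/\ell}$. For $\ell\ge K$, a last use of \eqref{eq:hol} concludes the proof.
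\end{proof}

The next lemma shows that, on all but boundedly many scales, a perturbation by $r$ rank one monomials acts as the removal of at most $r$ dimensions, whatever their sizes are.

\begin{lemma}\label{lem:few}
For $\eta>0$ there is $K=K(n,\eta)$ with the following property. Let
\[
S(t)=\sqrt s\sum_{a=1}^rS_ae^{-sj_a},\qquad r\le n,\quad\operatorname{rank}S_a\le1,\quad0\le j_a\le e^{t_0}.
\]
One can remove from $[t_0,\infty)$ at most $K$ intervals of length at most $K$ so that, on each remaining interval, there are $p\in\cD_m$ with $m\ge n-r$ and a function $a(t)>0$ such that
\[
\big|a(t)\det(Y+S(t))-p(Y)\big|\le\eta(1+\|Y\|)^n\qquad\text{for all }Y\in\R^{n\times n}.
\]
\end{lemma}

\begin{proof}
Put $u=se^{t_0}\in(0,1]$ and $M=2^n$. All implied constants depend only on $n$. By the Cauchy--Binet formula, a minor of $S$ of order $q$ equals $u^{q/2}F(u)$, where $F$ is a combination of at most $M$ exponentials with exponents in $[-n,0]$. So $F$ solves a monic linear differential equation of order $M$ with bounded constant coefficients. Consequently, its Taylor coefficients $F_l$ satisfy
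\[
F(u)=\sum_{l<M}F_lu^l+O\big(u^M\max_{l<M}|F_l|\big).
\]
Let $\pi(t)$ be the vector of all minors of $S(t)$, including the empty minor $1$. Then
\[
\pi(t)=\sum_d\pi_du^d+O\big(u\max_d\|\pi_d\|u^d\big).
\]
Here $d$ ranges over the multiples of $1/2$ in $[0,M+n/2]$, and $\pi_d$ involves only minors of order $q\equiv2d\pmod2$.

Fix a small $\ve>0$. Remove the points where $u>\ve$, and those where two nonzero terms $\|\pi_d\|u^d$ have ratio in $[\ve,1/\ve]$. These form $O(1)$ intervals of length $O(\log(1/\ve))$. On each remaining interval one term dominates. So $\pi/\|\pi\|$ is within $O(\ve)$ of a constant unit vector that involves orders of one parity only.

Fix a point $t_1$ of such an interval, and let $\sigma_i$ be the singular values of $S(t_1)$. The squared minors add up to $\prod(1+\sigma_i^2)$, and with the signs $(-1)^q$ they add up to $\prod(1-\sigma_i^2)$. Therefore
\[
\prod_i\frac{|1-\sigma_i^2|}{1+\sigma_i^2}\ge1-O(\ve^2),
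\]
and for each $i$ either $\sigma_i=O(\ve)$ or $1/\sigma_i=O(\ve)$. At most $r$ singular values are of the second kind. Let $U,V$ contain the left and right singular vectors of the first kind. Expanding the determinant in the singular bases gives
\[
\det(Y+S(t_1))/\|\pi(t_1)\|=\pm\det(U^TYV)+O(\ve)(1+\|Y\|)^n .
\]
By Laplace expansion, $\det(Y+S(t))$ is linear in $\pi(t)$. The same estimate thus holds on the whole interval, with $a=1/\|\pi\|$.
\end{proof}

\subsection{A result used for the lower bound in Section \ref{sec:main}}

Donsker's theorem does not apply to the first coefficients, so we choose them explicitly.

\begin{lemma}\label{lem:start}
Assume (I) or (M). There are $A\in GL_n(\R)$ and $c,K>0$ such that, for every $\eta>0$, there is $s_*\in(0,1)$ with the following property. For all large $J$ and all $k\ge J$, the polynomial $\sum_{j<J}B_jx^j$ formed by the first $J$ coefficients of $P_k$, or of $\rev P_k$, satisfies with positive probability
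\[
\Big\|\sum_{j<J}B_jx^j-p(x)A\Big\|\le\eta\,p(x)\ \text{ on }[-1,1],\qquad\max_{l<J}\Big\|\sum_{j\le l}(\pm1)^jB_j\Big\|\le K\sqrt J .
\]
Here $p$ is a scalar polynomial with $p\ge c$ on $[-1,1]$, and $p(\pm e^{-s})\ge c/\sqrt s$ for $1/(2J)\le s\le s_*$.
\end{lemma}

\begin{proof}
Choose $\alpha<0<\beta$ in the support of $\xi$, and let $J_0$ be a large odd integer. It suffices to construct one admissible sequence that satisfies the inequalities strictly, because all its neighbourhoods have positive probability.

In case (I), there is an invertible $A$ with entries in $\{\alpha,\beta\}$, since the determinant is a nonzero polynomial that is affine in each entry. Put $B_j=A$ for $j<J_0$, and $p_0(x)=\sum_{j<J_0}x^j$. In case (M), take $A=I$ and $B_j=0$ for $0<j<J_0$. Put $B_0=p_0I$, with $p_0=\beta$ for $P_k$ and $p_0=1$ for its reversal. In all cases, $p_0\ge c_0:=\min(\beta,1/2)$ on $[-1,1]$. Define
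\[
p(x)=p_0(x)+\sum_{J_0<j<J,\ j\text{ even}}j^{-1/2}x^j .
\]
The terms with $1/(4s)\le j<1/(2s)$ give the stated lower bound, with $s_*=1/(4J_0)$.

For $j\ge J_0$, the entries of the $j$th coefficient of $pA$ lie in $[\alpha,\beta]$. Treat each matrix position and each parity of $j$ separately. Choose the entry of $B_j$ to be $\alpha$ if the running sum exceeds that of $pA$, and $\beta$ otherwise. The two running sums then never differ by more than $\beta-\alpha$. This gives the bound on the partial sums when $J\ge J_0^2$. By summation by parts, it also gives
\[
\Big\|\sum_{j<J}B_jx^j-p(x)A\Big\|\le K|x|^{J_0}.
\]
If $K|x|^{J_0}<\eta c_0$, the right side is less than $\eta p(x)$. Otherwise, the terms with $J_0<j\le2J_0$ give $p(x)\ge c\sqrt{J_0}(\eta c_0/K)^2$. This exceeds $K/\eta$ when $J_0$ is large.
\end{proof}

\end{document}
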